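# A ONE-INEQUALITY PROOF OF WU'S CONVERGENCE THEOREM FOR THE EM ALGORITHM

Claude

*Autonomous unpublished manuscript*

Wu (1983) proved that every limit point of an EM sequence is a stationary point of the log-likelihood $L$, and that the values of $L$ increase to a stationary value. He takes $L$ to be differentiable with compact upper level sets interior to the parameter space, and the E-step function $Q$ to be jointly continuous and, tacitly, differentiable in its first argument. Under these assumptions we derive the theorem from one inequality by two substitutions. The proof uses neither point-to-set maps, nor a fixed-point property of the limit, nor the equality of the gradients of $L$ and $Q$. Two examples show that the differentiability of $Q$ cannot be omitted and that separate continuity cannot replace joint continuity.

*AMS subject classification.* 62F10, 90C30.

*Key words and phrases.* EM algorithm, incomplete data, stationary point, second difference.

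## 1. Introduction.

Dempster, Laird and Rubin (1977) formulated the EM algorithm in general terms and showed that it never lowers the likelihood. The standard result on where the ascent ends is Theorem 2 of Wu (1983): under regularity conditions, only stationary points can be limit points. Wu deduced this from the global convergence theorem of Zangwill (1969).

Later authors found other routes. Tseng (2004) and Chrétien and Hero (2008) analyzed EM as a proximal point method. The simplest earlier proof known to us is that of Razaviyayn, Hong and Luo (2013, Theorem 1), referred to below as RHL, which applies to surrogate functions in general. It has two stages. A limit point is first shown to maximize its own surrogate. Stationarity is then carried over from the surrogate to the likelihood by an identity between their derivatives, which needs its own proof.

Our approach is to bound a *second* difference of $Q$. The gradient of $Q$ cancels from a symmetric second difference, so we never have to find out what it is, and the two stages are replaced by one.

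To fix notation, let the complete data $\mathbf x$ have density $f(\mathbf x\mid\phi)$, where $\phi\in\Omega\subset R^r$. Let $\mathcal X(\mathbf y)$ be the set of $\mathbf x$ compatible with the observation $\mathbf y$, and put

$$L(\phi)=\log\int_{\mathcal X(\mathbf y)}f(\mathbf x\mid\phi)\,d\mathbf x,\qquad Q(\psi\mid\phi)=E\{\log f(\mathbf x\mid\psi)\mid\mathbf y,\phi\}.\tag{1}$$

The expectation is taken with respect to the density $e^{-L(\phi)}f(\mathbf x\mid\phi)$ on $\mathcal X(\mathbf y)$, and both functions are supposed finite. An *EM sequence* is any sequence $\{\phi_p\}_{p\ge0}$ produced by the following steps.

E-STEP. Form the function $Q(\cdot\mid\phi_p)$.

M-STEP. Let $\phi_{p+1}$ be one of its maximizers over $\Omega$.

The maximizer need not be unique. A *stationary point* is an interior point of $\Omega$ at which the gradient $DL$ vanishes. We write $D^{10}Q$ for the gradient of $Q$ in its first argument.

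Section 2.1 gives the proof and compares it with earlier ones. Section 2.2 examines the assumptions on $Q$, and Section 2.3 treats Wu's companion results. The proof in Section 2.1 depends on neither of these. Section 3 is a summary.

## 2. How much argument does the theorem need?

Throughout we suppose that

$$\Omega_0=\{\phi\in\Omega: L(\phi)\ge L(\phi_0)\}\ \text{ is compact and lies in the interior of }\Omega,\tag{2}$$

$$L\ \text{ is continuous on }\Omega\text{ and differentiable at each interior point}.\tag{3}$$

These are supplied by Wu's standing assumptions (5)–(7) and (9). The conditions on $Q$ are

$$Q(\cdot\mid\phi)\ \text{ is differentiable at }\phi,\text{ for each }\phi\in\Omega_0,\tag{4}$$

$$Q\ \text{ is jointly continuous on }\Omega\times\Omega.\tag{5}$$

Condition (5) is Wu's (10). He does not list (4), but his proof uses it in forming $D^{10}Q(\phi\mid\phi)$, and Example 1 below shows that the theorem is false without it.

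### 2.1 *Why is a limit point stationary?*

The following is Wu's Theorem 2.

**THEOREM 1.** *Assume* (2)–(5) *and let* $\{\phi_p\}$ *be an EM sequence. Then the sequence has limit points, each limit point* $\phi^*$ *is a stationary point of* $L$, *and* $L(\phi_p)$ *increases to* $L(\phi^*)$.

**PROOF.** By Jensen's inequality and (1),

$$Q(\psi\mid\phi)-Q(\phi\mid\phi)\le\log E\left\{\frac{f(\mathbf x\mid\psi)}{f(\mathbf x\mid\phi)}\,\Big|\,\mathbf y,\phi\right\}\le L(\psi)-L(\phi).\tag{6}$$

Add the instances of (6) at $(\psi,\phi_p)$ and $(\phi_{p+1},\phi_p)$. Since $Q(\chi\mid\phi_p)\le Q(\phi_{p+1}\mid\phi_p)$ by the M-step, we get, for all $\psi,\chi\in\Omega$,

$$L(\psi)+L(\phi_{p+1})-2L(\phi_p)\ \ge\ Q(\psi\mid\phi_p)+Q(\chi\mid\phi_p)-2Q(\phi_p\mid\phi_p).\tag{7}$$

Take $\psi=\chi=\phi_p$. Then $L(\phi_{p+1})\ge L(\phi_p)$. So the sequence stays in the compact set $\Omega_0$, and by continuity $L(\phi_p)\uparrow L(\phi^*)$ for each limit point $\phi^*$.

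Take $\psi=\phi^*+h$ and $\chi=\phi^*-h$ with $h$ small, and let $\phi_p\to\phi^*$ along a subsequence. By (5) and then (4),

$$L(\phi^*+h)-L(\phi^*)\ \ge\ Q(\phi^*+h\mid\phi^*)+Q(\phi^*-h\mid\phi^*)-2Q(\phi^*\mid\phi^*)=o(\|h\|).\tag{8}$$

For $h=-tDL(\phi^*)$ and $t\downarrow0$ this reads $-t\|DL(\phi^*)\|^2\ge o(t)$. Hence $DL(\phi^*)=0$. □

Several ingredients are old. Inequality (6) goes back to Baum et al. (1970) and Dempster, Laird and Rubin (1977). Passing to the limit while a competitor $\chi$ in the M-step is held fixed is the device of RHL; see also Chrétien and Hero (2008, Theorem 3.2.1). Symmetric second differences are a classical tool of real analysis (Zygmund, 1945). What we have not seen before is their use in (7) and (8) to go directly from the M-step to the gradient of $L$.

The earlier proofs, like ours, need (6), the ascent of $L$ and a passage to the limit. They also need the following.

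(a) Wu proves that the M-step map is closed. He establishes the identity $DL(\phi)=D^{10}Q(\phi\mid\phi)$ by a first-order condition for $Q-L$, and obtains strict ascent by another for $Q$. He then invokes Zangwill's theorem, whose proof extracts a second subsequence. Lange et al. (2021, Proposition 2.11) likewise use a closed map and two first-order conditions.

(b) RHL dispense with closed maps. To apply their theorem one first renormalizes $Q$ to a surrogate that touches $L$, and verifies the derivative identity, which is their assumption (A3) and the subject of their Proposition 1. Their proof then shows that $\phi^*$ maximizes the surrogate at $\phi^*$, writes the first-order condition for that maximum, and transfers it to $L$. Chrétien and Hero (2008, Theorem 3.2.1 and Corollary 3.2.2) pass through the same two stages.

The proof above has no surrogate, no maximizing property of $\phi^*$ and no derivative identity. It makes one first-order argument instead of two, and applies it to $L$ itself. The argument of RHL is already short, so the gain is a matter of these few steps. The only inequality used without proof is Jensen's.

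### 2.2 *Can the conditions on $Q$ be dropped?*

Wu's wording might be read as not requiring (4), or as asking only for continuity in each argument separately. We show that both readings give false statements, so no strength was lost in formulating Theorem 1.

In both examples $\Omega=R$ and $\mathbf x=(y,z)$, with $y$ and $z$ independent. The density of $y$ is proportional to $1/\cosh\{(y-\phi)/2\}$, and we observe $y=1$. Thus

$$L(\phi)=\text{constant}-\log\cosh\{(\phi-1)/2\}.$$

Conditions (2) and (3) hold, $|L'|<\frac12$, and the only stationary point is $1$. Let the missing variable $z$ have density $k(z\mid\phi)$, and put

$$H(\psi\mid\phi)=\int k(z\mid\phi)\log k(z\mid\psi)\,dz,\qquad K(\psi\mid\phi)=H(\phi\mid\phi)-H(\psi\mid\phi).$$

Then $Q(\psi\mid\phi)=L(\psi)+H(\psi\mid\phi)$, and

$$Q(\psi\mid\phi)-Q(\phi\mid\phi)=L(\psi)-L(\phi)-K(\psi\mid\phi).\tag{9}$$

**EXAMPLE 1** (joint continuity without differentiability). Let $k(z\mid\phi)=\kappa(z-\phi)$, where $\kappa(u)=ce^{u}$ for $u\le0$, $\kappa(u)=ce^{2-u}$ for $u>0$, and $c=1/(1+e^2)<\frac18$. If $U$ has density $\kappa$, then

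$$K(\phi+t\mid\phi)=E|U-t|-E|U|+2\{P(U>0)-P(U>t)\}.$$

This is a continuous function of $t$ alone, and $H(\phi\mid\phi)$ is constant, so (5) holds. For $t\ne0$ its derivative is $2P(U\le t)-1+2\kappa(t)$, which equals $1$ for $t>0$ and $4ce^t-1<-\frac12$ for $t<0$. Therefore $K(\psi\mid\phi)\ge\frac12|\psi-\phi|$, and (9) is negative whenever $\psi\neq\phi$. Every EM sequence is constant, whether or not it starts at the stationary point.

**EXAMPLE 2** (differentiability with only separate continuity). Let $0<z<1$. For $\phi\ge0$ put $k(z\mid\phi)=1$. For $\phi<0$ put

$$k(z\mid\phi)=1-\varepsilon+\varepsilon s(z),\qquad s(z)=\lambda z^{\lambda-1},\qquad \varepsilon=\frac{\phi^2}{2+2\phi^2},\qquad\lambda=e^{3/\varepsilon}.$$

Each $k(\cdot\mid\phi)$ is bounded, is at least $\frac12$, and satisfies $\int|k-1|\,dz\le\phi^2$. Since $|\log k|\le2|k-1|$,

$$|H(\psi\mid\phi)|\le2\psi^2\sup_z k(z\mid\phi),\qquad |H(\psi\mid\phi)-H(\psi\mid0)|\le\phi^2\sup_z|\log k(z\mid\psi)|.$$

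So $H$ is differentiable in $\psi$ at $\psi=0$, and continuous in $\phi$ at $\phi=0$. The same properties hold away from $0$, because $k$ and $\partial k/\partial\phi$ extend continuously to $0\le z\le1$, $\phi\ne0$. Thus $Q$ is everywhere differentiable in $\psi$ for fixed $\phi$, and continuous in $\phi$ for fixed $\psi$.

For $\phi<0\le\psi$ we have $K(\psi\mid\phi)=\int k\log k\,dz$, with $k=k(\cdot\mid\phi)$. Now $k\log k\ge(1-\varepsilon)\log(1-\varepsilon)+\varepsilon s\log(\varepsilon s)$, and $\int s\log s\,dz=\log\lambda-1+1/\lambda$. Hence

$$K(\psi\mid\phi)\ge-\log2+\varepsilon(\log\lambda-1)\ge-\log 2+3-\tfrac12>1.$$

Start at $\phi_0=-1$. The M-step always has a solution, since $Q(\cdot\mid\phi)$ is continuous and, by (6), tends to $-\infty$ at $\pm\infty$. Suppose $-1\le\phi_p<0$. For every $\psi$ we have $L(\psi)-L(\phi_p)\le L(1)-L(-1)<1$, so (9) with $\phi=\phi_p$ is negative for all $\psi\ge0$. Therefore $\phi_{p+1}<0$. Also $\phi_{p+1}\ge\phi_p$, because $L(\phi_{p+1})\ge L(\phi_p)$ by (6) and $L$ is strictly increasing on $(-\infty,1]$. The sequence thus converges to a point of $[-1,0]$, and no such point is stationary.

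### 2.3 *Local maxima, convergence of the iterates, and GEM sequences.*

A third substitution in (7) gives Wu's Theorem 3.

**COROLLARY 1.** *Assume* (2)–(5). *Suppose that* $\sup_\chi Q(\chi\mid\phi)>Q(\phi\mid\phi)$ *at each stationary point* $\phi$ *that is not a local maximum of* $L$. *Then each limit point* $\phi^*$ *of an EM sequence is a local maximum.*

**PROOF.** Take $\psi=\phi_p$ in (7) and let $\phi_p\to\phi^*$ along a subsequence. This gives $Q(\chi\mid\phi^*)\le Q(\phi^*\mid\phi^*)$ for all $\chi$. As $\phi^*$ is stationary by Theorem 1, it must be a local maximum. □

For unimodal likelihoods Wu assumes continuity of $D^{10}Q$ rather than of $Q$, and uses a separate argument (his Theorem 6 and Corollary 1). The proof of Theorem 1 gives his corollary as well.

**COROLLARY 2.** *Assume* (2) *and* (3), *and let* $D^{10}Q(\psi\mid\phi)$ *exist and be jointly continuous for interior* $\psi$ *and* $\phi$. *Then the conclusions of Theorem* 1 *hold. If moreover* $L$ *has only one stationary point, that point is the unique maximizer of* $L$ *and the EM sequence converges to it.*

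**PROOF.** Condition (4) holds. Condition (5) served only to pass to the limit in the two differences $Q(\phi^*\pm h\mid\phi_p)-Q(\phi_p\mid\phi_p)$. For $\psi$ and $\phi$ in a small ball about $\phi^*$,

$$Q(\psi\mid\phi)-Q(\phi\mid\phi)=\int_0^1D^{10}Q(\phi+t(\psi-\phi)\mid\phi)^T(\psi-\phi)\,dt.$$

This is continuous in $\phi$, so the passage to the limit remains valid. If there is only one stationary point, the sequence lies in a compact set and has only that limit point, so it converges. By (2) and (3), $L$ attains its maximum, and every maximizer is stationary. □

Finally, Wu's Theorem 1 concerns GEM sequences. These satisfy $\phi_{p+1}\in M(\phi_p)$ for a point-to-set map $M$ with $Q(\psi\mid\phi)\ge Q(\phi\mid\phi)$ whenever $\psi\in M(\phi)$. Call $M$ *closed at* $\phi$ if $a_j\to\phi$, $b_j\to\psi$ and $b_j\in M(a_j)$ together imply $\psi\in M(\phi)$. That theorem takes closedness and strict ascent as hypotheses, and we have not needed it. We record it for completeness with Zangwill's argument, for which we claim no improvement.

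**THEOREM 2.** *Assume* (2) *and* (3), *let* $\{\phi_p\}$ *be a GEM sequence, and let* $\Gamma\subset\Omega$. *Suppose that at each* $\phi\notin\Gamma$ *the map* $M$ *is closed and* $L(\psi)>L(\phi)$ *for all* $\psi\in M(\phi)$. *Then each limit point* $\phi^*$ *lies in* $\Gamma$, *and* $L(\phi_p)$ *increases to* $L(\phi^*)$.

**PROOF.** By (6), $L(\phi_p)$ is nondecreasing, so the sequence stays in $\Omega_0$. Choose a subsequence along which $(\phi_p,\phi_{p+1})\to(\phi^*,\psi)$. Then $L(\psi)=\lim L(\phi_p)=L(\phi^*)$. If $\phi^*\notin\Gamma$, closedness gives $\psi\in M(\phi^*)$ and so $L(\psi)>L(\phi^*)$, a contradiction. □

## 3. Summary.

Conditions (2) and (3) are assumed in each item.

(i) Every EM sequence satisfies (7). The choice $\psi=\chi=\phi_p$ shows that the likelihood ascends.

(ii) If $Q$ is jointly continuous and satisfies the differentiability condition (4), the choice $\psi,\chi=\phi^*\pm h$ shows that each limit point $\phi^*$ is stationary. Together with (i), this is the whole proof of Wu's theorem.

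(iii) The conclusion of (ii) can fail if (4) is omitted, or if joint continuity is weakened to separate continuity.

(iv) Under the conditions of (ii), the choice $\psi=\phi_p$ shows that each limit point is a local maximum, provided the M-step strictly increases $Q$ at every stationary point that is not a local maximum.

(v) Joint continuity of $D^{10}Q$ may replace the conditions of (ii). If in addition $L$ has a single stationary point, the EM sequence converges to the maximum likelihood estimate.
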